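# Saturating and Gated Sketches: Near-Optimal Error for Insertion-Only Streams in Linearly Growing Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A frequency sketch can limit its error on a long stream by acquiring memory at a steady rate. The Geometric Sketch does this without ever underestimating. At a fixed growth rate, its error bound after $N$ insertions is proportional to $\log N\cdot\log(1/\delta)$, where $\delta$ is the failure probability.**

**We study insertion-only streams that are fixed in advance, with $O(t/\mu+\log t)$ bits of state after $t$ updates, not counting hash seeds. The *Saturating Sketch* never underestimates and has error $O(\mu(\log(2\mu)\log N+\log(1/\delta)))$, so the product becomes a sum. The *Gated Sketch* may underestimate with probability $\eta$, meets the memory bound in expectation, and needs a polynomial upper bound on $N$. For constant $\delta$ and $\eta$, its error is only $O(\mu\log\log N)$.**

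**We also prove a lower bound for all sketches, assuming large $N$, $1\le\mu\le N^{1/4}$, $\delta\le1/8$, $\eta\le1/16$, and at least $N/\delta$ possible keys. In this range our results determine the optimal error up to a constant factor if $\mu$ is constant or $\eta\ge N^{-O(1)}$, and up to a factor $O(\log(2\mu))$ otherwise.**

***Index Terms*—Sketches, Frequency Estimation, Growing Memory, Lower Bounds**

## I. Introduction

Estimating how often each key has appeared in a stream is a basic step in network monitoring, caching and query optimization. A sketch of fixed size, such as Count-Min Sketch (CMS) [6], has an error proportional to the stream length. To do better on a stream that runs indefinitely, the sketch has to grow.

The Geometric Sketch (GS) [1] grows one counter at a time. Its main theorem, Theorem 3 of [1], adds $e(B+1)\lceil\ln(1/\delta)\rceil N/M$ counters over $N$ updates, where $B$ and $M$ are parameters. GS then never underestimates, and it overestimates by more than $M\log_B N$ with probability at most $\delta$. At a fixed growth rate, the bound therefore has one factor $\log N$ for growing and another factor $\log(1/\delta)$ for confidence. It is natural to ask whether either is needed.

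In this paper we answer this question for insertion-only streams. We measure memory in bits and allow about one new bit for every $\mu\ge1$ updates.

First, we introduce the *Saturating Sketch* (SatS). It stores at most $2N/M$ counters, regardless of $\delta$, and never underestimates. For $N\ge M$, with probability at least $1-\delta$ its error is at most
$$M\left(\ln\frac NM+\log_B\frac N{M\delta}+2\right).$$
For fixed $B$ and every $\delta\ge1/N$, this is the $O(M\log N)$ guarantee of GS with a factor $\Theta(\log(1/\delta))$ fewer counters. SatS needs to know neither $N$ nor $\delta$.

Second, we show that the factor $\log N$ falls exponentially if underestimates are allowed with constant probability. For an underestimation probability $\eta\ge0$, put
$$\Phi=\lambda\log\Big(2+\frac{\log N}{\lambda}\Big)+\log\frac1\delta,\qquad \lambda=\min\Big\{\log\frac1\eta,\ \log N\Big\}.\tag{1}$$
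For $\eta\ge N^{-O(1)}$, the *Gated Sketch* (GatS) has error $O(\mu\Phi)$. This is $O(\mu\log\log N)$ when $\delta$ and $\eta$ are constant. GatS needs a polynomial upper bound on $N$, and its memory bound holds in expectation.

Third, we prove that every sketch has error $\Omega(\min\{N,\mu\Phi\})$, provided that $N$ is large, $\mu\le N^{1/4}$, $\delta\le1/8$, $\eta\le1/16$, and there are at least $N/\delta$ possible keys. In particular, a sketch that never underestimates cannot avoid the factor $\log N$. At a constant growth rate, which is the setting of [1], SatS is optimal among such sketches. A gap of $O(\log(2\mu))$ remains when $\mu$ is unbounded and $\eta$ is superpolynomially small.

Table I compares the guarantees. The first three rows are our own conversions of existing methods to linear growth. They charge $\Theta(\log N)$ bits per stored key and only $O(1)$ bits per counter.

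**Table I: Error bounds at a constant number of bits per update, up to constant factors**

| Method | Underestimates | Error |
|---|---|---|
| GS [1]; expanding CMS arrays as in [7] | never | $\log N\cdot\log(1/\delta)$ |
| Growing table of keys [7], [13], [14] | never, after adding an offset | $\log^2N$ |
| Sample-and-hold [8], [9] | with probability $\eta$ | $\log N\cdot\log(1/\eta)$ |
| SatS (Corollary 1.1) | never | $\log N+\log(1/\delta)$ |
| GatS (Theorem 2) | with probability $\eta\ge N^{-O(1)}$ | $\Phi$ |
| Lower bound (under the assumptions of Theorem 3) | with probability $\eta\ge0$ | $\min\{N,\Phi\}$ |

## II. Related Work

### A. Counter Based

Misra–Gries [14] and Space-Saving [13] store keys together with their counts. With $t/M$ entries at time $t$, such a table can reach error $O(M\log N)$ deterministically, but every entry holds a full key. SatS borrows the decrement step of Misra–Gries and needs only $O(\log M)$ bits per entry on average.

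Counting samples [9] and sample-and-hold [8] count a key exactly once it has been sampled. The multistage filters of [8] count a key once it has passed a hashed filter. GatS combines these two ideas. It also subsamples the stream and hashes the keys to save bits, as is done for heavy hitters in [3].

Trees of counters that are refined where the mass is large appear in q-digest [17], adaptive spatial partitioning [10], and hierarchical heavy hitters [5]. SatS applies this rule to hashed keys.

### B. Sketch Based: Classic

CMS [6] never underestimates, and it reaches confidence $1-\delta$ by keeping $\lceil\ln(1/\delta)\rceil$ independent rows. Indyk, Narayanan and Woodruff [11] study the cost of forbidding underestimates in sketches of fixed size, under $\ell_p$ error guarantees.

### C. Sketch Based: Flexible

Dynamic CMS [18] appends whole sketches as the stream grows, and GS [1] refines this to single counters. Sublime [7] is the closest later work. It combines variable-length counters with expansion at a configurable rate, applies both to CMS, Count Sketch and Misra–Gries, and also proves a space lower bound. Its CMS version still obtains confidence from independent arrays. ReSketch [15] supports resizing, merging and partitioning, and it too uses independent rows. These designs offer operations and growth rates that we do not treat.

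Pagh, Segev and Wieder [16] show that a growing membership filter without false negatives needs $\Omega(\log\log n)$ bits per key. By repeating each key, one can derive from this an error bound $\Omega(\mu\log\log N)$ for $\eta=0$. We raise that to $\Omega(\mu\log N)$ and also cover $\eta>0$. Like [16], we cut the stream into geometrically growing pieces, both in GatS and in the lower bound.

## III. Preliminaries

### A. Model

Logarithms are base 2 unless marked otherwise. Keys come from $U=\{0,1\}^w$. A stream is a sequence of unit insertions, chosen independently of the sketch's randomness. We write $f(x)$ for the frequency of $x$ and $\hat f(x)$ for its estimate. A sketch is *$(E,\delta,\eta)$-accurate at time $N$* if, for every stream of length $N$ and every key $x$,
$$\Pr[\hat f(x)>f(x)+E]\le\delta\qquad\text{and}\qquad\Pr[\hat f(x)<f(x)]\le\eta.$$

The *memory* at time $t$ is the length of the bit string that holds the state after $t$ updates. The parameters, the clock and the random bits are free, as is scratch space within an operation. Our constructions use only universal or pairwise independent hashing, so their seeds are short. In asymptotic bounds we take $t,N\ge2$.

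### B. Encodings

**Lemma 1.** *A forest with $r$ ordered roots and $n$ other nodes, each carrying a label of $b\ge1$ bits, can be encoded in $O(r+nb)$ bits. For any $\mu\ge1$, a list of $n$ positive counters with sum at most $t$ can be encoded in $O(n\log(2\mu)+t/\mu)$ bits.*

*Proof.* Write the shape of the forest as balanced parentheses, followed by the labels. A counter $c$ has a self-delimiting code of at most $2\log c+1$ bits, and $\log c\le\log\mu+c/\mu$. ∎

## IV. Saturating Sketch (SatS)

### A. Overview

Like GS, SatS adds up the counters on a hashed path in a tree. GS creates child counters in a fixed order. A single counter can therefore absorb a large mass from other keys, and independent rows are needed to guard against this.

In SatS, an inner counter stops accepting updates when it reaches $M$, and later updates go to its children. To add $jM$ to the error of $x$, other keys must then agree with $x$ on about $j$ hash digits. One tree thus gives an exponential tail.

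### B. SatS Internals

The parameters are an integer $M\ge2$ and a branching factor $B=2^b$ with $b\ge1$. Pad the keys so that $w=bH$ for an integer $H$. Choose a uniformly random nonzero $a\in GF(2^w)$, and read $h(x)=ax$ as $H$ digits of $b$ bits. For $x\ne y$, the difference $h(x)-h(y)$ is a uniform nonzero element. So the first $d$ digits agree with probability at most $B^{-d}$, and all $H$ digits never agree.

A *node* of depth $d\in\{1,\dots,H\}$ is a string of $d$ digits. Nodes of depth $H$ are *leaves*. The root is the empty string and has no counter. The *path* of $x$ consists of the $H$ nonempty prefixes of $h(x)$.

Each node $v$ has a counter $c(v)$, initially zero, and is *stored* only when $c(v)>0$. It is *open* if $0<c(v)<M$ and *closed* if $c(v)\ge M$. There is also a global offset $G$, initially zero.

### C. SatS Operations

**Algorithm 1: SatS Procedures**

```
procedure UPDATE(x)                        // the t-th update
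    v ← first non-closed node on the path of x,
        or its leaf if all are closed
    c(v) ← c(v) + 1
    while more than t/M nodes are open do  // one "sweep"
        decrement every open node
        G ← G + 1
procedure QUERY(x)
    return G + sum of c(v) over the path of x
```

### D. SatS Analysis

**Theorem 1.** *After $N\ge M$ insertions, SatS stores at most $2N/M$ node counters. For every key $x$ and every $\delta\in(0,1)$:*

- $f(x)\le\hat f(x)$ *always;*
- $\Pr\left[\hat f(x)>f(x)+M\left(\ln\frac NM+\log_B\frac N{M\delta}+2\right)\right]\le\delta$.

*Proof.* Both increments and sweeps preserve the following invariants:

1. The parent of a stored node is closed or is the root.
2. Every counter that is not at a leaf is at most $M$.

By the first invariant, each path contains at most one open node.

*Size.* At any time $t$ the counters sum to at most $t$, so at most $t/M$ nodes are closed. The loop leaves at most $t/M$ nodes open.

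*No underestimates.* An update of $x$ adds one to a counter on its path. A sweep removes at most one unit from this path and adds one to $G$. Hence $\hat f(x)\ge f(x)$.

*The offset.* Let $R_j$ be the number of units removed by the first $j$ sweeps, so $R_j\ge j$. If sweep $j$ occurs at time $t$, then $R_j\le t$ and
$$R_j-R_{j-1}>t/M\ge R_j/M.$$
Thus $R_{j-1}\le e^{-1/M}R_j$. If $G>M$, it follows that $M\le R_M\le e^{-(G-M)/M}N$. In all cases,
$$G\le M+M\ln(N/M).\tag{2}$$

*Collisions.* Let $Y_d$ be the number of updates whose key differs from $x$ but shares its first $d$ hash digits. The nodes of depth less than $d$ on the path of $x$ hold at most $(d-1)M$ units. The other nodes on the path hold at most $f(x)+Y_d$ units. Therefore
$$\hat f(x)-f(x)\le G+(d-1)M+Y_d\qquad(1\le d\le H).$$
Take $d=\min\{H,\lceil\log_B(N/(M\delta))\rceil\}$. If $d=H$, then $Y_d=0$. Otherwise $\mathbb E Y_d\le NB^{-d}\le M\delta$, so $\Pr[Y_d>M]\le\delta$ by Markov's inequality. With probability at least $1-\delta$ the error is at most $G+dM$, and (2) completes the proof. ∎

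**Corollary 1.1.** *For every $\mu\ge1$, SatS can be configured to use $O(t/\mu+\log t)$ bits in the worst case at every time $t$, while being $(E,\delta,0)$-accurate for all $N$ and $\delta$ with*
$$E=O\big(\mu(\log(2\mu)\log N+\log(1/\delta))\big).$$

*Proof.* Take $M=\lceil2\mu\log(2\mu)\rceil$ and $b=\lceil\log M\rceil$, so $M/b=\Theta(\mu)$. The stored nodes form a tree, in which we label each node by its last digit. By Lemma 1, the tree, its counters and $G$ take $O(tb/M+\log t)$ bits. For $N\ge M$, the error bound follows from Theorem 1. For $N<M$, every estimate is at most $N<M$. ∎

## V. Gated Sketch (GatS)

### A. Overview

Sampled updates enter a small *gate*, and a key that collects enough samples there is counted from then on. Queries never read the gate, so collisions in it cost memory but add nothing to the error. Counted keys are identified by fingerprints. A short fingerprint created early would eventually collide with many later keys, so fingerprints are renewed whenever the stream doubles.

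We first give a basic version whose error has an extra term $\mu\log\mu$. We then remove that term.

### B. GatS Internals

The parameters are integers $\mu,L\ge1$ and $\delta,\eta\in(0,1/2]$. The stream has fewer than $2^L$ updates. In this section we put $\lambda=\lceil\log(1/\eta)\rceil$ and
$$b=\Big\lceil\log\Big(4+\frac L\lambda\Big)\Big\rceil,\qquad \tau=12\lambda+\Big\lceil\frac{\log(L\mu/\delta)}b\Big\rceil,\qquad\theta=b\tau,\qquad p=\frac1{\mu b}.$$
Since $\lambda\log(1+L/\lambda)\ge\log(1+L)$, we have
$$\log(L\mu/\delta)\le\theta=O\big(\lambda\log(2+L/\lambda)+\log(\mu/\delta)\big).\tag{3}$$
Let $K$ be the least power of two that is at least $L\mu\theta/\delta$.

Each update is *marked* independently with probability $p$. For $0\le i<L$, *epoch* $i$ consists of the times $2^i\le t<2^{i+1}$. When it begins, two empty structures are created.

*1) Gate $i$:* This is a forest with $r_i$ roots, where $r_i$ is the least power of two that is at least $\max\{1,p2^i\}$. A pairwise independent hash function assigns each key a root and $\tau$ digits of $b$ bits. These define a path of $\tau$ nodes below that root. Initially no such node is stored. The *score* of $x$ is the number of stored nodes on its paths, summed over all gates.

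*2) Table $T_i$:* This maps fingerprints to positive counters. The fingerprint of $x$ is $h_i(x)$, where $h_i$ is pairwise independent with a range of size $2^iK$. A key $x$ is *held* if some $T_j$ has an entry for $h_j(x)$.

All hash functions are chosen independently. Nothing is deleted, so a held key stays held.

### C. GatS Operations

**Algorithm 2: Basic GatS Procedures** (absent table entries count as zero)

```
procedure UPDATE(x)                        // during epoch i
    if x is held then
        T_i[h_i(x)] ← T_i[h_i(x)] + 1
    else if this update is marked then
        store the first unstored node, if any,
            on the path of x in gate i
        if score(x) ≥ τ then
            T_i[h_i(x)] ← 1
procedure QUERY(x)
    return 2μθ + sum of T_j[h_j(x)] over all tables
```

### D. GatS Analysis

**Lemma 2.** *At every time $N<2^L$, the basic GatS is $(2\mu\theta,\delta,\eta)$-accurate and uses $O(N/\mu+\log N)$ bits in expectation.*

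*Proof.* Fix a stream of length $N$.

*Overestimates.* Call $x$ *clean* if, for every $j$, no other key occurring in epoch $j$ has fingerprint $h_j(x)$. By a union bound,
$$\Pr[x\text{ is not clean}]\le L/K\le\delta/(\mu\theta).\tag{4}$$
The entries read for a clean key count only its own updates. So a clean key has $\hat f(x)\le f(x)+2\mu\theta$.

*Underestimates.* While $x$ is not held, each of its marked updates raises its score, unless the score is already at least $\tau$. Hence the tables count every occurrence of $x$ from its $\tau$-th marked occurrence onward. An underestimate therefore requires that $f(x)>2\mu\theta=2\tau/p$ and that fewer than $\tau$ of the first $2\tau/p$ occurrences are marked. By the Chernoff bound, this has probability at most $e^{-\tau/4}\le\eta$.

*Collisions in the gates.* Let $Z_i(x)$ count the nodes on the path of $x$ in gate $i$ that also lie on the path of another key marked in epoch $i$. Let $Z(x)=\sum_iZ_i(x)$. At any time, the score of $x$ is at most its number of marks so far plus $Z(x)$. The variables $Z_i(x)$ are independent of each other and of the marks of $x$.

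A union bound over the updates of epoch $i$ gives, for $j\ge1$,
$$\Pr[Z_i(x)\ge j]\le\frac{p2^i}{r_i2^{bj}}\le2^{-bj}.$$
Since $b\ge2$, we get $\mathbb E\,2^{Z_i(x)}\le1+\sum_{j\ge1}2^{j-1-bj}\le1+2^{1-b}$. Since $2^b\ge L/\lambda$, we get $\mathbb E\,2^{Z(x)}\le e^{2\lambda}\le8^\lambda$. Using $\tau\ge12\lambda$,
$$\Pr[Z(x)\ge\tau/2]\le2^{3\lambda-\tau/2}\le2^{-\tau/4}\le4/\tau.\tag{5}$$

*Number of held keys.* Consider the keys that occur in the first $t\le N$ updates and are held at time $t$. A clean key can become held only by passing the score test itself. So each of these keys is of at least one of three kinds:

- It is not clean. By (4), the expected number of such keys is at most $t/(\mu\theta)$.
- It has at least $\tau/2$ marks by time $t$. The expected number is at most $2pt/\tau$.
- It has a mark by time $t$, and $Z(x)\ge\tau/2$. By (5) and independence, the expected number is at most $4pt/\tau$.

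As $p/\tau=1/(\mu\theta)$, the expected total is at most $7t/(\mu\theta)$. Distinct entries of $T_j$ are created by distinct keys, each held by time $\min\{N,2^{j+1}-1\}$. Summing over $j\le\log N$ shows that the tables have $O(N/(\mu\theta))$ entries in expectation.

*Bits.* The gates have $O(pN+\log N)$ roots and, in expectation, at most $pN$ stored nodes. By Lemma 1, they take $O(N/\mu+\log N)$ expected bits.

Encode $T_j$ as a forest of depth one. Its number of roots is the least power of two that is at least $\max\{1,2^j/\mu\}$. The leading bits of a fingerprint select the root. The remaining bits form the label, and by (3) there are at most $\log(K\mu)=O(\theta)$ of them. All table counters together sum to at most $N$. By Lemma 1, the tables take $O(\theta)$ bits per entry plus $O(N/\mu+\log N)$ bits, which proves the claim. ∎

**Theorem 2.** *Given integers $\mu,L\ge1$ and $\delta,\eta\in(0,1/2]$, put $\lambda=\lceil\log(1/\eta)\rceil$. There is a sketch that, at every time $N<2^L$, uses $O(N/\mu+\log N)$ bits in expectation and is $(E,\delta,\eta)$-accurate with*
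$$E=O\Big(\mu\Big(\lambda\log\Big(2+\frac L\lambda\Big)+\log\frac1\delta\Big)\Big).$$

*Proof.* Let $\Lambda=L+\lambda+\lceil\log(1/\delta)\rceil+2$. Then
$$\log\Lambda=O\big(\lambda\log(2+L/\lambda)+\log(1/\delta)\big).\tag{6}$$
If $\mu\le\Lambda^3$, the theorem follows from Lemma 2, (3) and (6). Otherwise, put $q=\Lambda^3/\mu$ and process each update as follows.

1. Replace the key by a pairwise independent hash value of $\Lambda$ bits.
2. If this value is in an *exact table*, increment its counter. If it is absent, insert it with count one with probability $1/(\mu\Lambda)$.
3. If the exact table did not count the update, forward it with probability $q$ to a basic GatS with parameters $(\Lambda^3,L,\delta/2,\eta/2)$. That sketch keeps its own clock.

For a query, let $c$ be the exact table's count for the hashed key, or zero if it is absent. Let $\hat X$ be the inner estimate. Return $c+\hat X/q+2\mu$.

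*Memory.* The exact table has at most $N/(\mu\Lambda)$ entries in expectation, each of $O(\Lambda)$ bits. The forwarded stream is independent of the inner sketch's randomness and has expected length at most $qN$. By Lemma 2, the inner sketch and its clock take $O(qN/\Lambda^3+\log N)=O(N/\mu+\log N)$ expected bits.

*Accuracy.* Let $\tilde f$ be the frequency of the hashed key. We always have $\tilde f\ge f(x)$, and equality fails with probability at most $2^{L-\Lambda}\le\delta/8$.

Write $\tilde f=c+u$, where $u$ counts the occurrences missed by the exact table. Then
$$\Pr[u>\mu\Lambda^2]\le(1-1/(\mu\Lambda))^{\mu\Lambda^2}\le e^{-\Lambda}.$$
Given $u\le\mu\Lambda^2$, the number $X$ of forwarded occurrences is binomial with mean $qu\le\Lambda^5$. Bernstein's inequality gives
$$\Pr[|X-qu|>2\Lambda^3]\le2\exp\Big(-\frac{4\Lambda^6}{2\Lambda^5+4\Lambda^3/3}\Big)\le2e^{-\Lambda}.$$
Hence $|X/q-u|\le2\mu$, except with probability $3e^{-\Lambda}\le\frac3{16}\min\{\delta,\eta\}$.

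Let $\theta'$ be the inner value of $\theta$. By Lemma 2, $\hat X\ge X$ except with probability $\eta/2$, and $\hat X\le X+2\Lambda^3\theta'$ except with probability $\delta/2$. So the answer is at least $f(x)$ except with probability $\eta$. It is at most $f(x)+4\mu+2\mu\theta'$ except with probability $\delta$. Equations (3) and (6) bound $\theta'$ as required. ∎

## VI. Lower Bound

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $1\le\mu\le N^{1/4}$, $0<\delta\le1/8$, $0\le\eta\le1/16$, and $|U|\ge N/\delta$. Suppose that a sketch uses at most $t/\mu$ expected bits on every stream at every time $t\in[\sqrt N,N]$. If it is $(E,\delta,\eta)$-accurate at time $N$, then*
$$E\ge c\min\{N,\mu\Phi\},$$
*where $\Phi$ is defined in (1).*

The sketch may know $N$ and all the other parameters. The bound is asymptotic, and we have not optimized its very large constants.

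The proof hides the queried key in a few pieces of a random stream. The state at the end of each piece is too small to reveal much about any one key. We make this precise with the usual direct-sum inequality for information [2] and a truncated second moment argument of the kind used in sparse signal detection [12].

### A. Planting a Key in One Block

Let $\omega$ denote all random bits of the sketch. Given $\omega$, the sketch is deterministic. A *block* consists of $k$ independent uniform keys $K_1,\dots,K_k$, each repeated $m$ times. To *plant* $x$ in the block, choose $j$ uniformly and set $K_j=x$.

Let $\sigma'$ and $\sigma$ be the states before and after a block. Let $Q$ be the law of $\sigma$ given $(\omega,\sigma')$, and let $Q^x$ be this law when $x$ is planted. Every planted block is also a possible unplanted block, so $Q^x$ is absolutely continuous with respect to $Q$.

Under the *null distribution* $P_0$, nothing is planted and the query key $X$ is uniform and independent of everything else. Expectations in this section are under $P_0$. Define
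$$\ell=Q^X(\sigma)/Q(\sigma).$$
Given $X$, $\omega$ and all states before the block, $\ell$ has mean one.

**Lemma 3.** *Under the assumptions of Theorem 3, if a block ends at a time $t$ with $\sqrt N\le t\le\min\{N,2mk\}$, then $\mathbb E[\ell\log\ell]\le6m/\mu$.*

*Proof.* Bit strings have a prefix-free code that spends $2s+1$ bits on a string of length $s$. So the entropy of $\sigma$ is at most $2t/\mu+1\le3t/\mu\le6mk/\mu$. By convexity of relative entropy, and because the $K_j$ are independent given $(\omega,\sigma')$,
$$\mathbb E[\ell\log\ell]=\mathbb E\,D(Q^X\|Q)\le\frac1k\sum_{j=1}^kI(K_j;\sigma\mid\omega,\sigma')\le\frac1kI(K_1,\dots,K_k;\sigma\mid\omega,\sigma')\le\frac{6m}\mu.\qquad∎$$

Each stream below consists of independent blocks, padded to length $N$ with a fixed key. Under $P_0$, the key $X$ occurs in the stream with probability at most $N/|U|\le\delta$. Hence
$$P_0[\hat f(X)>E]\le2\delta\le1/4.\tag{7}$$

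### B. The Cost of Rare Underestimates

We first show that $E=\Omega(\mu\lambda\log(2+(\log N)/\lambda))$, with $\lambda$ as in (1). Let $g_0=2^{512}$ and
$$n=\Big\lfloor\frac{\log N}5\Big\rfloor,\quad r=\min\Big\{\Big\lfloor\frac{\log(1/\eta)}4\Big\rfloor,\Big\lfloor\frac n{2g_0}\Big\rfloor\Big\},\quad g=\Big\lfloor\frac n{2r}\Big\rfloor,\quad m=\Big\lfloor\frac{\mu\log g}{512}\Big\rfloor.$$
When $\eta=0$, the first term of the minimum is infinite. For large $N$ these parameters satisfy:

- $1\le r\le\lambda$, $r=\Omega(\lambda)$, and $\eta\le16^{-r}$;
- $g\ge\max\{g_0,\lfloor n/(2\lambda)\rfloor\}$, and hence $m\ge1$ and $m=\Omega(\mu\log(2+(\log N)/\lambda))$.

It therefore suffices to prove that $E\ge rm$.

*1) The stream:* Use $n$ blocks, where block $i$ has $k_i=2^{i-1}\lceil\sqrt N\rceil$ keys, each repeated $m$ times. It ends at time
$$t_i=m(2^i-1)\lceil\sqrt N\rceil\in[\sqrt N,2mk_i].$$
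Since $m\le N^{1/4}\log N$, we have $t_n\le2N^{19/20}\log N\le N$ for large $N$. So Lemma 3 applies to every block.

Let $\sigma_i$ be the state after block $i$, and let $\ell_i$ be the corresponding ratio. For a set $T$ of blocks, let $P_T$ be the distribution in which $X$ is planted independently in every block of $T$. Given $(X,\omega)$, the states form a Markov chain. Thus the law of $(X,\omega,\sigma_1,\dots,\sigma_n)$ under $P_T$ has density $\prod_{i\in T}\ell_i$ with respect to $P_0$. The estimate $\hat f(X)$ is a function of these variables.

*2) Groups of blocks:* Divide the first $2rg$ blocks into $2r$ groups of $g$ blocks each. For a group $J$, let $A_J=\frac1g\sum_{i\in J}\ell_i$. Call $J$ *good* if $A_J\ge1/2$. We claim that each group is good with $P_0$-probability at least $7/8$.

Put $\ell_i'=\ell_i\mathbf 1[\ell_i\le\sqrt g]$ and $a_i=\mathbb E[\ell_i'\mid X,\omega,\sigma_1,\dots,\sigma_{i-1}]\le1$. Since $z\log z\ge-1$ for all $z\ge0$, Lemma 3 gives
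$$\mathbb E[1-a_i]=\mathbb E\big[\ell_i\mathbf 1[\ell_i>\sqrt g]\big]\le\frac{6m/\mu+1}{\frac12\log g}\le\frac{14}{512}\le\frac1{32}.$$
The variables $\ell_i'-a_i$ are martingale differences. Their second moments are at most $\mathbb E[(\ell_i')^2]\le\sqrt g$, so
$$\mathbb E\Big|\frac1g\sum_{i\in J}(\ell_i'-a_i)\Big|\le g^{-1/4}\le\frac1{32}.$$
Moreover,
$$1-A_J\le\frac1g\sum_{i\in J}(1-a_i)-\frac1g\sum_{i\in J}(\ell_i'-a_i).$$
Hence $\mathbb E\max\{0,1-A_J\}\le1/16$, and Markov's inequality proves the claim.

The expected number of groups that are not good is at most $r/4$. So there are more than $r$ of them with probability less than $1/4$. Let $\mathcal F$ be the event that at least $r$ groups are good and $\hat f(X)\le E$. By (7), $P_0[\mathcal F]>1/2$.

*3) Planting in $r$ blocks:* Choose $r$ of the $2r$ groups uniformly, and form $T$ by choosing one uniform block from each. The resulting mixture of the distributions $P_T$ has density
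$$\binom{2r}r^{-1}\sum_{S}\ \prod_{J\in S}A_J,$$
where $S$ ranges over the sets of $r$ groups. On $\mathcal F$, this density is at least $4^{-r}2^{-r}$. Consequently, some set $T$ of $r$ blocks satisfies
$$P_T[\hat f(X)\le E]>\tfrac12\,8^{-r}\ge16^{-r}\ge\eta.$$
Under $P_T$ we always have $f(X)\ge rm$, and the stream and $X$ are jointly independent of $\omega$. If $E<rm$, the sketch would underestimate with probability greater than $\eta$ on some fixed stream and key. Therefore $E\ge rm$, and in particular $E\ge1$.

### C. The Cost of Rare Overestimates

This part adapts the classical bound for membership filters [4]. Now let $m=\lfloor E\rfloor+1\le2E$. If $m>N/2$, then $E\ge N/4$ and we are done.

Otherwise, use a single block of $\lfloor N/m\rfloor$ keys. It ends between times $N/2$ and $N$, so Lemma 3 applies. The event $\hat f(X)\ge m$ has probability at least $15/16$ when $X$ is planted. By (7), it has probability at most $2\delta$ under $P_0$. The data processing inequality for relative entropy gives
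$$\frac{6m}\mu\ge\frac{15}{16}\log\frac1{2\delta}-1\ge\frac14\log\frac1\delta,$$
where the last step uses $\delta\le1/8$. Hence $E\ge\mu\log(1/\delta)/48$. Together with Section VI-B, this proves Theorem 3. ∎

**Corollary 3.1.** *In the parameter range and memory model of Theorem 3, the least achievable error is $\Theta(\min\{N,\mu\Phi\})$ if $\mu=O(1)$ or $\eta\ge N^{-O(1)}$. Throughout that range, it is within a factor $O(\log(2\mu))$ of this value.*

*Proof.* The constant answer $N$ achieves error $N$. Otherwise, run our sketches with $\lceil C\mu\rceil$ in place of $\mu$, for a large constant $C$. Since $\mu\le N^{1/4}$ and $N$ is large, they use at most $t/\mu$ expected bits for $t\in[\sqrt N,N]$. For $\eta\ge N^{-O(1)}$, apply Theorem 2 with $L=\lfloor\log N\rfloor+1$. For $\eta<1/N$, we have $\Phi\ge\log(N/\delta)$, and Corollary 1.1 gives error $O(\log(2\mu)\,\mu\Phi)$. ∎

## VII. Optimizations and Extensions

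### A. Releasing Memory

SatS can release memory by raising $M$, and it can grow faster by lowering $M$. After a change, nodes are classified as open or closed by the new value. While some non-closed node other than the root has a stored proper descendant, move one unit from that descendant up to the node. This process ends because the total depth of the units decreases. Then run the sweep loop of Algorithm 1.

**Theorem 4.** *Suppose that $M$ is changed in this way at arbitrary times, always to an integer between $2$ and a fixed integer $M^*$. At every time $t$, SatS stores at most $2t/M$ node counters for the current $M$. For $N\ge M^*$, both estimation guarantees of Theorem 1 hold with $M^*$ in place of $M$.*

*Proof.* The moves restore the first invariant in the proof of Theorem 1, and the second holds with $M^*$. Moving a unit upward lowers no estimate and keeps the unit on the path of the key that contributed it. A sweep at time $t$ removes more than $t/M^*$ units, so (2) holds with $M^*$. The remaining steps of that proof are unchanged. ∎

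### B. Running Time

Keep the stored nodes in an ordinary hash table and the open nodes in a list. SatS then takes $O(H)$ expected amortized word operations and one field multiplication per operation, because each sweep is paid for by the units it removes. If keys and counts fit in a word, this representation uses $O(1)$ words per counter. Our bit bounds use the encodings of Lemma 1 instead, and we do not claim the same running time at that size.

## VIII. Conclusions

We have studied insertion-only sketches whose memory grows linearly. Splitting counters when they saturate replaces the product $\log N\cdot\log(1/\delta)$ in the guarantee of GS by a sum, and it still rules out underestimates. Under the assumptions of Theorem 3, this sum is optimal at every constant growth rate. Allowing underestimates with constant probability lowers the optimal dependence on $N$ to $\log\log N$, with memory measured in expectation. Formula (1) describes the transition between the two cases.

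We have not determined whether the factor $\log(2\mu)$ in Corollary 1.1 is needed when $\mu$ is large. Deletions, a worst-case memory bound for GatS, and an experimental evaluation are also left for future work.
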